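\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[english]{babel}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hm}{\widehat{\mu}}

\title[Normal approximation after arbitrarily many interim analyses]{On the exact rate of asymptotic normality and the coverage of confidence intervals after sampling with arbitrarily many interim analyses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
After a sequential study with a probit stopping rule, the sample average is known to be asymptotically normal if the outcomes are normal and the number of interim analyses is fixed. We remove both restrictions and determine the worst-case error, including its constant. Let $\beta$ be the slope of the rule and $\sigma^2$ the variance of the outcomes. Over all designs without an analysis before the $n$th observation, the largest Kolmogorov distance to the normal law is asymptotic to $(\beta\sigma/e)\sqrt{\log n/(\pi n)}$. This holds for every outcome distribution with a finite third moment, whether the variance is known or estimated. Two-sided intervals are more accurate: under mild conditions their largest undercoverage has order $\log n/n$, again with an explicit constant. We also find the dependence on the number of analyses, and show that the worst-case coverage drops from the nominal level to zero when $\beta\sigma$ passes the order $\sqrt{n/\log n}$. For the deterministic rule and normal outcomes, the known distance $1/8$ at the critical mean is extended to all designs, and the intervals are shown to be conservative there.
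\end{abstract}

\maketitle

\section{Introduction}

A study that inspects its accumulating data, and may stop because of what it sees, has a random sample size. The sample average and the usual normal interval are nevertheless often reported as if that size had been fixed. Molenberghs et al.\ \cite{MKA14} examined this practice by means of a probabilistic rule, which stops with probability $\Phi(\alpha+\beta\hm)$ when the current average is $\hm$, and of the deterministic rule obtained as $\beta\to\infty$. They showed that the bias vanishes asymptotically.

Berckmoes and Molenberghs \cite{BM16} turned to the limit law, for $N(\mu,1)$ outcomes and the two sample sizes $n$ and $2n$. For the probabilistic rule, they bounded the total variation distance to the normal law by an integral which tends to $0$, and they used the same integral to bound the coverage error. They did likewise for the deterministic rule with $\mu\neq0$. For $\mu=0$ they found a Kolmogorov distance of $1/8$, together with exact coverage. Berckmoes, Ivanova and Molenberghs \cite{BIM18,BIM20} extended the convergence result to several interim analyses and to more general stopping functions. Their bounds contain one term for each analysis, the number of analyses is kept fixed, and the outcomes are normal with known variance.

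Related work addresses other questions. Woodroofe \cite{W86,W92} expanded coverage probabilities after averaging over the parameter. Aronowitz and Bartroff \cite{AB23,AB26} gave normal approximation bounds for the vector of estimators at the planned analyses, and Niu and Ren \cite{NR25} obtained weak limits, with rates, for two-stage adaptive experiments.

In this paper we keep the stopping rules of \cite{BM16}, but allow any number $L$ of interim analyses, at any times from $n$ onwards. For the probabilistic rule, the effect of stopping turns out to be governed by the single quantity
\begin{equation}\label{eq:eps}
\eps=\beta\sigma\sqrt{\frac{\log(1+\min\{L,n\})}{n}}.
\end{equation}
For small $\eps$, its worst-case effect on the distribution function has order $\eps$, and its worst-case effect on two-sided coverage has order $\eps^2$. We find the leading constants for the distance and for the undercoverage. They remain the same for non-normal outcomes and for the studentized average, as soon as the effect of stopping dominates the error at a fixed sample size. Since only moment conditions are needed for the distance, this includes the exponential families, whose treatment was left open in \cite{BM16}. The main tool is a bound on the derivatives of the whole law of the sample size which does not depend on the number of analyses.

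Section~\ref{sec:framework} sets up the notation and Section~\ref{sec:main} states the results. Three designs are worked out in Section~\ref{sec:illus}, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the Appendix.

\section{Formal framework}\label{sec:framework}

Let $X_1,X_2,\ldots$ be independent with a fixed common law, with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Write $\Phi$ and $\phi$ for the standard normal distribution function and density. Put
$$K_m=\sum_{i=1}^mX_i,\qquad \hm_m=\frac{K_m}{m},\qquad s_m^2=\frac1{m-1}\sum_{i=1}^m(X_i-\hm_m)^2,$$
and
$$Z_m=\frac{\sqrt m(\hm_m-\mu)}{\sigma},\qquad T_m=\frac{\sqrt m(\hm_m-\mu)}{s_m},$$
with $T_m=Z_m$ if $s_m=0$. The letter $W$ stands for either $Z$ or $T$.

A \emph{design} consists of a number $\alpha\in\RR$ and positive integers $m_1<\cdots<m_{J+1}$, where $J\geq1$ is the number of interim analyses. The sample size $N$ takes its values in $\{m_1,\ldots,m_{J+1}\}$. Under the \emph{probabilistic rule} with slope $\beta>0$,
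\begin{equation}\label{eq:prob}
\PP[N>m_k\mid X_1,X_2,\ldots]=\prod_{j=1}^k\Big[1-\Phi\Big(\alpha+\frac{\beta}{m_j}K_{m_j}\Big)\Big],\qquad 1\leq k\leq J,
\end{equation}
and under the \emph{deterministic rule},
\begin{equation}\label{eq:det}
\PP[N>m_k\mid X_1,X_2,\ldots]=\prod_{j=1}^k1_{\{K_{m_j}\leq0\}},\qquad 1\leq k\leq J.
\end{equation}
The setting of \cite{BM16} is $J=1$, $m_1=n$, $m_2=2n$, with $N(\mu,1)$ outcomes. For $x>0$, the event $\{|W_N|\leq x\}$ says that the naive interval $\hm_N\pm x\sigma/\sqrt N$, or its studentized version, contains $\mu$.

For $n\geq2$ and $L\in\{1,2,\ldots,\infty\}$, let $\DD(n,L)$ be the set of designs with $m_1\geq n$ and $J\leq L$. Throughout, $r=\min\{L,n\}$, and $\eps$ is given by \eqref{eq:eps}.

Our constants involve the density $d_k=k\phi\Phi^{k-1}$ of the maximum of $k$ independent standard normal variables. Put
$$D_k=\max_{a\in\RR}d_k(a),\qquad E_k=\max_{j\leq k}\ \max_{a\in\RR}\big(-d_j'(a)\big).$$
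Thus $D_1=\phi(0)$ and $E_1=\phi(1)$. We check in Lemma~\ref{lem:max} that, as $k\to\infty$,
\begin{equation}\label{eq:DE}
D_k\sim\frac{\sqrt{2\log k}}{e},\qquad E_k\sim2\kappa\log k,
\end{equation}
where $\kappa=(\sqrt5-2)e^{-(3-\sqrt5)/2}=0.161\ldots$ and $\sim$ means that the ratio tends to $1$.

\section{Statement of the main results}\label{sec:main}

The Kolmogorov distance $K(\Phi,Y)$ and the total variation distance $d_{TV}(\Phi,Y)$ are the suprema of $|\PP[Y\in A]-\int_A\phi|$ over all half-lines $A$ and over all Borel sets $A$, respectively. For the probabilistic rule, we consider the worst-case distances and the worst-case undercoverage,
\begin{gather*}
\Delta_K=\sup_{\DD(n,L)}K(\Phi,W_N),\qquad \Delta_{TV}=\sup_{\DD(n,L)}d_{TV}(\Phi,W_N),\\
U(x)=\sup_{\DD(n,L)}\big(2\Phi(x)-1-\PP[|W_N|\leq x]\big).
\end{gather*}
Shifting the outcomes has the same effect as changing $\alpha$, so these are also worst cases over $\mu$ in a location family. In limit statements, $x>0$ is fixed, whereas $\beta$ and $L$ may vary with $n$.

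\begin{thm}\label{thm:main}
Consider the probabilistic rule \eqref{eq:prob}. There are absolute constants $c,C>0$ for which the following holds.

\smallskip
\noindent{\rm(i)} Let the outcomes be normal and $W=Z$. Then, for all $n$, $L$ and $\beta$,
\begin{equation}\label{eq:twosided}
c\min\{1,\eps\}\leq\Delta_K\leq\Delta_{TV}\leq C\min\{1,\eps\}.
\end{equation}
If $n\to\infty$ and $\eps\to0$, then $\Delta_{TV}\sim\Delta_K$ and
\begin{align}
\Delta_K&\sim\frac{\beta\sigma D_r}{\sqrt{2\pi n}},\label{eq:sharpK}\\
U(x)&\sim x\phi(x)\frac{\beta^2\sigma^2E_r}{n}.\label{eq:sharpU}
\end{align}

\noindent{\rm(ii)} Let the law of the outcomes be arbitrary, and $W=Z$ or $W=T$. Then
\begin{equation}\label{eq:transfer}
\Delta_K\leq\sup_{m\geq n}K(\Phi,W_m)+C\eps,\qquad
\Delta_{TV}\leq\sup_{m\geq n}d_{TV}(\Phi,W_m)+C\eps.
\end{equation}
If $\EE|X_1|^3<\infty$, then $\Delta_K=O(\eps+n^{-1/2})$, and \eqref{eq:sharpK} holds whenever $\eps\to0$ and $\sqrt n\,\eps\to\infty$. If $\EE X_1^4<\infty$ and the law of $X_1$ has a non-zero absolutely continuous part, then
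\begin{equation}\label{eq:covO}
\sup_{\DD(n,L)}\big|2\Phi(x)-1-\PP[|W_N|\leq x]\big|=O(\eps^2+n^{-1}),
\end{equation}
and \eqref{eq:sharpU} holds whenever $\eps\to0$ and $\sqrt n\,\eps\to\infty$. The implied constants depend only on $x$ and on the law of $X_1$.

\smallskip
\noindent{\rm(iii)} Let the law of the outcomes be arbitrary, and $W=Z$ or $W=T$. If $L=\infty$ and $\eps\to\infty$, then
$$\Delta_K\to1\qquad\text{and}\qquad\inf_{\DD(n,\infty)}\PP[|W_N|\leq x]\to0.$$
\end{thm}

Part (ii) and \eqref{eq:DE} give the following.

\begin{cor}\label{cor}
Fix $\beta>0$, let $n\leq L\leq\infty$, and let $W=Z$ or $W=T$. As $n\to\infty$,
$$\Delta_K\sim\frac{\beta\sigma}{e}\sqrt{\frac{\log n}{\pi n}},\qquad U(x)\sim2\kappa\,x\phi(x)\,\beta^2\sigma^2\,\frac{\log n}{n}.$$
The first relation holds if $\EE|X_1|^3<\infty$, and the second under the conditions of \eqref{eq:covO}.
\end{cor}

For normal outcomes, there are also finite-sample bounds for each individual design. Put
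$$H_k=\sup_{y\in\RR^k}\Big|\frac{d^2}{dt^2}\Big|_{t=0}\prod_{j=1}^k\Phi(y_j+t)\Big|.$$
Then $H_1=\phi(1)$, and $H_k\leq C\log(1+k)$ by Lemma~\ref{lem:deriv}. Let
$$A_1=\beta\sigma\sum_{k=1}^JD_k\Big(\frac1{\sqrt{m_k}}-\frac1{\sqrt{m_{k+1}}}\Big),\qquad
A_2=\beta^2\sigma^2\sum_{k=1}^JH_k\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big).$$

\begin{thm}\label{thm:finite}
Consider the probabilistic rule \eqref{eq:prob} with normal outcomes. For every design, every $\mu$ and every $x>0$,
\begin{gather*}
K(\Phi,Z_N)\leq\frac{A_1}{\sqrt{2\pi}},\qquad d_{TV}(\Phi,Z_N)\leq\frac{A_1}{\sqrt{2\pi}}+\frac{A_2}{4},\\
\big|2\Phi(x)-1-\PP[|Z_N|\leq x]\big|\leq x\phi(x)A_2.
\end{gather*}
\end{thm}

Finally, we extend the deterministic part of the theorem of \cite{BM16} to all designs.

\begin{thm}\label{thm:det}
Consider the deterministic rule \eqref{eq:det} with normal outcomes. For every design and every $\mu\neq0$,
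\begin{equation}\label{eq:detTV}
d_{TV}(\Phi,Z_N)\leq2\Phi\big(-\sqrt{m_1}\,|\mu|/\sigma\big).
\end{equation}
If $\mu=0$, then
\begin{equation}\label{eq:detK}
K(\Phi,Z_N)=d_{TV}(\Phi,Z_N)=\tfrac12-\PP[K_{m_1}\leq0,\ldots,K_{m_{J+1}}\leq0],
\end{equation}
which equals $\frac12-\binom{2J+2}{J+1}4^{-J-1}$ if $m_k=kn$ for all $k$. Moreover, if $\mu=0$ and $x>0$, then
\begin{equation}\label{eq:detcov}
\PP[|Z_N|\leq x]\geq2\Phi(x)-1,
\end{equation}
with equality if and only if $J=1$.
\end{thm}

\section{Illustrations}\label{sec:illus}

\emph{One interim analysis.} In the setting of \cite{BM16}, Theorem~\ref{thm:finite} gives, for all $\alpha$, $\mu$ and $n$,
$$K(\Phi,Z_N)\leq\frac{(1-2^{-1/2})\beta}{2\pi\sqrt n},\qquad
\big|2\Phi(x)-1-\PP[|Z_N|\leq x]\big|\leq\frac{x\phi(x)\phi(1)\beta^2}{2n}.$$
For $x=1.96$, the last bound is below $0.014\,\beta^2/n$. The bound on the coverage error in \cite{BM16} dominates the Kolmogorov distance. By \eqref{eq:cdfnormal} below, it is therefore at least of order $n^{-1/2}$ for fixed $\alpha$, $\beta$ and $\mu$.

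\emph{Equal groups.} Let $m_k=kn$, with normal outcomes. The series $\sum D_kk^{-3/2}$ and $\sum H_kk^{-2}$ converge. Under the probabilistic rule, the distances are thus $O(\beta\sigma/\sqrt n)$ and the coverage error is $O(\beta^2\sigma^2/n)$, uniformly in the number of groups. Under the deterministic rule with $\mu=0$, the distance is $1/8$ for two groups and $3/16$ for three, and it increases to $1/2$.

\emph{An analysis after every observation.} Let $m_k=n+k-1$ for $1\leq k\leq n+1$, so that $n\leq N\leq2n$. Fix $\beta$, and choose $\alpha$ such that $\Phi(-\alpha-\beta\mu)^n=1/e$. At $a=-\alpha-\beta\mu$, we have $d_k(a)=(k/n)e^{-k/n}\,n\phi(a)/\Phi(a)$, and $n\phi(a)/\Phi(a)\sim\sqrt{2\log n}$. If $\EE|X_1|^3<\infty$, the expansion \eqref{eq:cdfgeneral} below yields
$$K(\Phi,W_N)\sim\beta\sigma\sqrt{\frac{\log n}{\pi n}}\int_0^1\frac{te^{-t}}{2(1+t)^{3/2}}\,dt.$$
So the logarithm in Corollary~\ref{cor} already occurs in this ordinary design.

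\section{Discussion}\label{sec:disc}

For a probit rule with a fixed slope, the naive analysis is asymptotically valid however often the data are inspected, provided that the first inspection is late. Going from one inspection to arbitrarily many multiplies the worst-case effect of stopping by a factor of order $\sqrt{\log n}$ for the distribution function, and of order $\log n$ for two-sided coverage. For steep rules the number of inspections is decisive. If $\sqrt{n/\log n}\ll\beta\sigma\ll\sqrt n$, then the intervals are uniformly asymptotically valid for every bounded $L$, whereas their worst-case coverage tends to zero for $L=\infty$.

The logarithm comes from the tail of the probit function. The first three derivatives of the logistic function $\psi$ are bounded by a multiple of $1-\psi$. If $\psi$ replaces $\Phi$ in \eqref{eq:prob}, the proof of Lemma~\ref{lem:deriv} therefore works with all weights equal to $1$, and \eqref{eq:transfer} holds with $\beta\sigma/\sqrt n$ in place of $\eps$.

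Some questions remain. We have not sought sharp constants for the general stopping functions of \cite{BIM20}. When $\eps$ tends to a positive limit, \eqref{eq:twosided} gives only the order of the distance. Finally, Theorem~\ref{thm:det} does not guarantee the coverage for non-zero $\mu$ of order $m_1^{-1/2}$.

\appendix

\section{Proofs}

We first prove four lemmas on the probabilistic rule. The letter $C$ denotes absolute constants, which may change from line to line, and $\xi$ is a standard normal variable. Put $\lambda_j=\sqrt{\log(1+j)}$, so that $\eps=\beta\sigma\lambda_r/\sqrt n$. For $y\in\RR^J$, let
$$F_k(y)=\prod_{j=1}^k\Phi(y_j)\quad(0\leq k\leq J),\qquad F_{J+1}=0,\qquad w_k=F_{k-1}-F_k.$$
Write $a=-\alpha-\beta\mu$, $\delta_j=\beta(\hm_{m_j}-\mu)$, $\delta=(\delta_1,\ldots,\delta_J)$ and $\mathbf 1=(1,\ldots,1)$. Then \eqref{eq:prob} reads
\begin{equation}\label{eq:w}
\PP[N=m_k\mid X_1,X_2,\ldots]=w_k(a\mathbf1-\delta),\qquad1\leq k\leq J+1.
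\end{equation}

For a single function $F_k$, the absolute values of the partial derivatives of order $p$ are known to have a sum $O(\lambda_k^p)$; see \cite{B90}, \cite{AHT98} and \cite[Lemma 2.2]{FK21}. We need a weighted version in which one also sums over $k$.

\begin{lem}\label{lem:deriv}
For $p\in\{1,2,3\}$, every $J$ and every $y\in\RR^J$,
$$\sum_{k=1}^{J+1}\ \sum_{j_1,\ldots,j_p=1}^J\frac{|\partial_{j_1}\cdots\partial_{j_p}w_k(y)|}{\lambda_{j_1}\cdots\lambda_{j_p}}\leq C.$$
In particular, $\sup|d_k'|\leq H_k\leq C\lambda_k^2$.
\end{lem}

\begin{proof}
Put $\pi_j=1-\Phi(y_j)\big(1-(j+1)^{-2}\big)$. This number lies in $(0,1)$ and is at least as large as both $1-\Phi(y_j)$ and $(j+1)^{-2}$. We claim that
\begin{equation}\label{eq:one}
|\Phi^{(s)}(y_j)|\leq C\lambda_j^s\pi_j,\qquad s=1,2,3.
\end{equation}
If $y_j\leq3\lambda_j$, this follows from the Mills ratio bound
$$|\Phi^{(s)}(u)|\leq C(1+\max\{u,0\})^s(1-\Phi(u)).$$
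If $y_j>3\lambda_j$, then $|\Phi^{(s)}(y_j)|\leq Ce^{-y_j^2/4}\leq C(j+1)^{-2}$, and \eqref{eq:one} holds as well.

Fix $j_1,\ldots,j_p$. Let $\partial=\partial_{j_1}\cdots\partial_{j_p}$, let $S$ be the set of these indices, and let $t=\max S$. We have $\partial F_k=0$ for $k<t$ and for $k=J+1$, whereas $\partial F_k=\partial F_t\prod_{t<j\leq k}\Phi(y_j)$ for $t\leq k\leq J$. Hence $\sum_k|\partial w_k|=2|\partial F_t|$. By \eqref{eq:one} and $\prod_{j\geq1}(1-(j+1)^{-2})=1/2$,
$$\frac{|\partial F_t|}{\lambda_{j_1}\cdots\lambda_{j_p}}\leq C\prod_{j\in S}\pi_j\prod_{j<t,\ j\notin S}(1-\pi_j).$$
Consider independent trials with success probabilities $\pi_j$. The product on the right is the probability that the first $|S|$ successes occur exactly at the elements of $S$. For each value of $|S|$, these probabilities sum to at most $1$. As $|S|\leq3$ and each $S$ arises from at most $27$ tuples, the bound follows. For the last assertion, take $J=k$ and note that $w_{k+1}=F_k$.
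\end{proof}

The first assertion of the next lemma is contained in the proof of \cite[Lemma 2.2]{FK21}, and the asymptotics express the classical convergence of normal maxima to the Gumbel law. We include a short proof.

\begin{lem}\label{lem:max}
We have $\sup_y\sum_{j=1}^k\partial_jF_k(y)=D_k$. The sequences $(D_k)$ and $(E_k)$ are non-decreasing and satisfy \eqref{eq:DE}. The ratios $D_k/\lambda_k$ and $E_k/\lambda_k^2$ are bounded away from $0$ and $\infty$.
\end{lem}

\begin{proof}
The function $h=-\log\Phi$ is a decreasing bijection of $\RR$ onto $(0,\infty)$. It satisfies $|h'|=\phi/\Phi$, $h''(u)=|h'(u)|(u+|h'(u)|)>0$, and $1-h''(u)=\mathrm{Var}[\xi\mid\xi\leq u]>0$. Define $g$ by $g(h(u))=|h'(u)|$. Then $g'(h(u))=u+|h'(u)|$, which increases with $u$, so $g$ is concave. Given $y$, choose $u$ with $kh(u)=\sum_{j\leq k}h(y_j)$. Jensen's inequality gives
$$\sum_{j=1}^k\partial_jF_k(y)=e^{-kh(u)}\sum_{j=1}^kg(h(y_j))\leq e^{-kh(u)}k\,g(h(u))=d_k(u),$$
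with equality if all $y_j$ are equal. This proves the first assertion. Letting the last coordinate tend to $\infty$ shows that $D_{k-1}\leq D_k$, and $(E_k)$ is non-decreasing by definition.

In terms of $s=kh(u)$,
$$d_k(u)=e^{-s}k|h'(u)|,\qquad -d_k'(u)=e^{-s}\big(kh''(u)-k^2h'(u)^2\big).$$
Let $i\in\{1,2\}$. As $u\to\infty$, Mills' ratio gives $|h^{(i)}|\sim h\cdot(2\log(1/h))^{i/2}$, and as $u\to-\infty$ we have $|h^{(i)}|=o(h)$. So $|h^{(i)}|\leq Ch\cdot(\log(e+1/h))^{i/2}$ on $\RR$. Consequently, $k|h^{(i)}(u)|/(2\log k)^{i/2}$ tends to $s$, uniformly for $s$ in compact subsets of $(0,\infty)$, and it is at most $Cs(\log(e+1/s))^{i/2}$ for $k\geq2$. Therefore, uniformly in $s\in(0,\infty)$,
$$\frac{d_k(u)}{\sqrt{2\log k}}\to se^{-s},\qquad\frac{-d_k'(u)}{2\log k}\to s(1-s)e^{-s}.$$
The limits have maxima $1/e$, at $s=1$, and $\kappa$, at $s=(3-\sqrt5)/2$. This gives \eqref{eq:DE}. The last assertion follows because all $D_k$ and $E_k$ are positive.
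\end{proof}

The leading terms of our expansions are
\begin{align*}
\Lambda_1&=\beta\sigma\sum_{k=1}^Jd_k(a)\Big(\frac1{\sqrt{m_k}}-\frac1{\sqrt{m_{k+1}}}\Big),\\
\Lambda_2&=-\beta^2\sigma^2\sum_{k=1}^Jd_k'(a)\Big(\frac1{m_k}-\frac1{m_{k+1}}\Big).
\end{align*}
With $\omega_k(a)=w_k(a\mathbf1)$, summation by parts gives
\begin{equation}\label{eq:parts}
\Lambda_1=-\beta\sigma\sum_{k=1}^{J+1}\frac{\omega_k'(a)}{\sqrt{m_k}},\qquad
\Lambda_2=\beta^2\sigma^2\sum_{k=1}^{J+1}\frac{\omega_k''(a)}{m_k}.
\end{equation}
Thus $\Lambda_1$ is the derivative in $\mu$ of an approximation to $\sigma\EE[N^{-1/2}]$. Corrections of this form go back to Woodroofe's averaged expansions \cite{W86,W92}.

\begin{lem}\label{lem:design}
On $\DD(n,L)$ we have $0\leq\Lambda_1\leq A_1\leq C\eps$ and $A_2\leq C\eps^2$. As $n\to\infty$, uniformly in $L$ and $\beta$,
$$\sup_{\DD(n,L)}\Lambda_1\sim\sup_{\DD(n,L)}A_1\sim\frac{\beta\sigma D_r}{\sqrt n},\qquad
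\sup_{\DD(n,L)}\Lambda_2\sim\frac{\beta^2\sigma^2E_r}{n}.$$
\end{lem}

\begin{proof}
Let $(\Gamma,p)$ be $(D,1)$ or $(E,2)$. If $k\leq J$ and $s\geq m_k/n$, then $k\leq\min\{L,ns\}$. Considering $L\leq n$ and $L>n$ separately, we get $\Gamma_k\leq\Gamma_r\Gamma_{\lfloor ns\rfloor}/\Gamma_n$. Hence
$$\sum_{k=1}^J\Gamma_k\big(m_k^{-p/2}-m_{k+1}^{-p/2}\big)\leq\frac{\Gamma_r}{n^{p/2}}\int_1^\infty\frac{\Gamma_{\lfloor ns\rfloor}}{\Gamma_n}\,\frac{p\,ds}{2s^{1+p/2}}.$$
By Lemma~\ref{lem:max}, the ratio under the integral is at most $C(1+\log s)^{p/2}$ and tends to $1$. So the integral is bounded and tends to $1$. Since $0\leq d_k\leq D_k$, $-d_k'\leq E_k$ and $H_k\leq CE_k$, all the upper bounds follow.

For the lower bounds, let $q=\min\{L,\lceil n/\log n\rceil\}$. By \eqref{eq:DE}, $\Gamma_q/\Gamma_r\to1$, uniformly in $L$. Choose $J\leq q$ and $\alpha$ such that $d_J(a)=D_q$ if $p=1$, and $-d_J'(a)=E_q$ if $p=2$. Take $m_k=n+k-1$ for $k\leq J$ and $m_{J+1}=n^2$. Then $m_J\sim n$, so the term $k=J$ of $\Lambda_p$ is asymptotic to $(\beta\sigma)^p\Gamma_rn^{-p/2}$. The absolute values of the other terms sum to at most $C(\beta\sigma)^p\Gamma_r(n^{-p/2}-m_J^{-p/2})$, which is of smaller order.
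\end{proof}

The next lemma expands the law of any symmetric statistic of the stopped sample. Put $\rho=\EE|X_1-\mu|^3/\sigma^3\leq\infty$.

\begin{lem}\label{lem:exp}
For $m\geq n$, let $f_m$ be a symmetric Borel function of $X_1,\ldots,X_m$ with $|f_m|\leq1$. For $c_1,c_2\in\RR$, put
\begin{gather*}
e_0=\sup_{m\geq n}|\EE f_m|,\qquad e_1=\sup_{m\geq n}|\EE[f_mZ_m]-c_1|,\\
e_2=\sup_{m\geq n}\big(|\EE[f_mZ_m^2]-c_2|+\sigma^{-2}|\EE[f_ms_m^2]|\big).
\end{gather*}
Then, for every design in $\DD(n,L)$,
\begin{align}
|\EE f_N|&\leq e_0+C\eps,\label{eq:exp0}\\
|\EE f_N-c_1\Lambda_1|&\leq e_0+C(\eps e_1+\eps^2),\label{eq:exp1}\\
|\EE f_N-c_1\Lambda_1-\tfrac12c_2\Lambda_2|&\leq e_0+C(\eps e_1+\eps^2e_2+\rho\eps^3).\label{eq:exp2}
\end{align}
\end{lem}

\begin{proof}
We start by estimating $M=\max_{j\leq J}\lambda_j|\delta_j|$. If $j\leq J$ and $2^in\leq m_j<2^{i+1}n$, then $j\leq\min\{L,m_j\}\leq2^{i+1}r$, whence $\lambda_j^2\leq(i+2)\lambda_r^2$. It follows that
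\begin{equation}\label{eq:weights}
\frac{\beta\sigma}{\sqrt{m_j}}\leq\frac{\sqrt2\,\eps}{\lambda_j}\qquad(j\leq J),
\end{equation}
and that
$$M\leq\beta\lambda_r\sum_{i\geq0}\sqrt{i+2}\,\sup_{m\geq2^in}|\hm_m-\mu|.$$
The averages form a reversed martingale, so Doob's inequality gives
$$\Big\|\sup_{m\geq t}|\hm_m-\mu|\Big\|_p\leq2\|\hm_t-\mu\|_p,\qquad p=2,3.$$
Here $\|\hm_t-\mu\|_2=\sigma/\sqrt t$, and $\|\hm_t-\mu\|_3\leq C\sigma\rho^{1/3}/\sqrt t$ by the Marcinkiewicz--Zygmund inequality. Summing over $i$, we obtain
\begin{equation}\label{eq:M}
\EE M\leq C\eps,\qquad\EE M^2\leq C\eps^2,\qquad\EE M^3\leq C\rho\eps^3.
\end{equation}

By \eqref{eq:w}, $\EE f_N=\sum_k\EE[f_{m_k}w_k(a\mathbf1-\delta)]$. Expand each $w_k$ around $a\mathbf1$ up to degree $p-1$, with the remainder in integral form. By Lemma~\ref{lem:deriv}, the absolute values of the $J+1$ remainders sum to at most $CM^p$. Hence
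\begin{equation}\label{eq:taylor}
|\EE f_N-S_0-\cdots-S_{p-1}|\leq C\,\EE M^p,\qquad p=1,2,3,
\end{equation}
where, with all derivatives taken at $a\mathbf1$,
\begin{gather*}
S_0=\sum_k\omega_k(a)\,\EE f_{m_k},\qquad S_1=-\sum_{k,j}\partial_jw_k\,\EE[f_{m_k}\delta_j],\\
S_2=\frac12\sum_{k,i,j}\partial_i\partial_jw_k\,\EE[f_{m_k}\delta_i\delta_j].
\end{gather*}
Only indices $i,j\leq k$ contribute. The $\omega_k(a)$ form a probability vector, so $|S_0|\leq e_0$.

Let $\mathcal S_k$ be the $\sigma$-field generated by the order statistics of $X_1,\ldots,X_{m_k}$. Then $f_{m_k}$ is $\mathcal S_k$-measurable, and given $\mathcal S_k$ these observations are in uniformly random order. For $i\leq j\leq k$, the formulas for sampling without replacement give
\begin{gather*}
\EE[\delta_j\mid\mathcal S_k]=\frac{\beta\sigma Z_{m_k}}{\sqrt{m_k}},\\
\EE[\delta_i\delta_j\mid\mathcal S_k]=\frac{\beta^2\sigma^2Z_{m_k}^2}{m_k}+\beta^2s_{m_k}^2\Big(\frac1{m_j}-\frac1{m_k}\Big).
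\end{gather*}
Moreover, $\sum_j\partial_jw_k=\omega_k'(a)$ and $\sum_{i,j}\partial_i\partial_jw_k=\omega_k''(a)$. We have $m_k^{-1/2}\leq m_j^{-1/2}$, and both $1/m_k$ and $1/m_j-1/m_k$ lie between $0$ and $(m_im_j)^{-1/2}$. Comparing with \eqref{eq:parts}, and then using \eqref{eq:weights} and Lemma~\ref{lem:deriv}, we find
\begin{align*}
|S_1-c_1\Lambda_1|&\leq e_1\sum_{k,j}|\partial_jw_k|\frac{\beta\sigma}{\sqrt{m_j}}\leq C\eps e_1,\\
|S_2-\tfrac12c_2\Lambda_2|&\leq\frac{e_2}2\sum_{k,i,j}|\partial_i\partial_jw_k|\frac{\beta^2\sigma^2}{\sqrt{m_im_j}}\leq C\eps^2e_2.
\end{align*}
The lemma now follows from \eqref{eq:M} and \eqref{eq:taylor}.
\end{proof}

We prove Theorem~\ref{thm:finite} first, because it is used for Theorem~\ref{thm:main}. The argument combines a telescoping form of \cite[Lemma 17]{BIM18} with Gaussian interpolation in the correlation, as in \cite{P54}.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
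Write $\zeta_k=Z_{m_k}$, $t_k=\sqrt{m_k/m_{k+1}}$ and $G_k(u)=\PP[N>m_k\mid\zeta_k=u]$. We have $\zeta_{k+1}=t_k\zeta_k+\sqrt{1-t_k^2}\,\xi_k$, where $\xi_k$ is standard normal and independent of $(\zeta_k,1_{\{N>m_k\}})$. For a bounded Borel function $f$,
$$f(Z_N)=f(\zeta_1)+\sum_{k=1}^J1_{\{N>m_k\}}\big(f(\zeta_{k+1})-f(\zeta_k)\big).$$
Therefore, under either stopping rule,
\begin{equation}\label{eq:tele}
\EE f(Z_N)-\EE f(\xi)=\sum_{k=1}^J\EE\big[G_k(\zeta_k)\big(f(\zeta_{k+1})-f(\zeta_k)\big)\big].
\end{equation}
Put $Q_tg(u)=\EE g(tu+\sqrt{1-t^2}\,\xi)$. The pair $(\zeta_k,\zeta_{k+1})$ is exchangeable, so \eqref{eq:tele} shows that $Z_N$ has the density $\phi+\phi\sum_k(Q_{t_k}G_k-G_k)$.

By normality, $V=(\delta_j-\delta_k)_{j\leq k}$ is independent of $\zeta_k$. With $b_k=\beta\sigma/\sqrt{m_k}$, this gives $G_k(u)=\EE F_k((a-b_ku)\mathbf1-V)$. By Lemma~\ref{lem:max} and the definition of $H_k$,
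$$|G_k'|\leq b_kD_k,\qquad|G_k''|\leq b_k^2H_k.$$
For $g=G_k$, Gaussian integration by parts yields
$$\phi(u)\,\frac{\partial}{\partial t}Q_tg(u)=\phi(u)\big(uQ_tg'(u)-tQ_tg''(u)\big)=-\frac{\partial}{\partial u}\big(\phi(u)Q_tg'(u)\big).$$
Integrating over $t\in[t_k,1]$, we conclude that $Z_N$ has the density $\phi+(\phi R)'$ and the distribution function $\Phi+\phi R$, where
$$R(u)=\sum_{k=1}^J\int_{t_k}^1Q_tG_k'(u)\,dt.$$
Now
$$|R|\leq\sum_k(1-t_k)b_kD_k=A_1,\qquad|R'|\leq\sum_k\frac{1-t_k^2}{2}\,b_k^2H_k=\frac{A_2}2.$$
The Kolmogorov distance is $\sup\phi|R|$, the total variation distance is $\frac12\EE|R'(\xi)-\xi R(\xi)|$, and the absolute coverage error is $\phi(x)|R(x)-R(-x)|$. Since $\EE|\xi|=2/\sqrt{2\pi}$, the three bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We apply Lemma~\ref{lem:exp} with the two choices
\begin{align}
f_m&=1_{\{W_m\leq u\}}-\Phi(u),&c_1&=-\phi(u),\label{eq:f1}\\
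f_m&=1_{\{|W_m|\leq x\}}-(2\Phi(x)-1),&c_1&=0,\quad c_2=-2x\phi(x).\label{eq:f2}
\end{align}
By Lemma~\ref{lem:max}, the right-hand sides of \eqref{eq:sharpK} and \eqref{eq:sharpU} have the exact orders $\eps$ and $\eps^2$.

\smallskip
(i) Here $Z_m$ is standard normal and independent of $s_m$. So $e_0=e_1=0$ for \eqref{eq:f1}, and $e_0=e_1=e_2=0$ for \eqref{eq:f2}. By \eqref{eq:exp1} and \eqref{eq:exp2},
\begin{align}
\sup_u\big|\Phi(u)-\PP[Z_N\leq u]-\phi(u)\Lambda_1\big|&\leq C\eps^2,\label{eq:cdfnormal}\\
\big|2\Phi(x)-1-\PP[|Z_N|\leq x]-x\phi(x)\Lambda_2\big|&\leq C\eps^3.\nonumber
\end{align}
Together with Lemma~\ref{lem:design}, this proves \eqref{eq:sharpK} and \eqref{eq:sharpU}. Theorem~\ref{thm:finite} and Lemma~\ref{lem:design} then give $\Delta_{TV}\sim\Delta_K$. They also give $\Delta_{TV}\leq C(\eps+\eps^2)$, which implies the upper bound in \eqref{eq:twosided} because $\Delta_{TV}\leq1$.

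For the lower bound, take $J=r$, $m_k=n+k-1$ for $k\leq r$, $m_{r+1}=8n$, and $\alpha$ such that $d_r(a)=D_r$. As $m_r\leq2n$, we have $\Lambda_1\geq\beta\sigma D_r/\sqrt{8n}$. By \eqref{eq:cdfnormal}, there are absolute constants $c_0,\eps_0>0$ such that $\Delta_K\geq c_0\eps$ whenever $\eps\leq\eps_0$. If $\eps>\eps_0$, let $n'$ be the first integer above $n$ at which the expression \eqref{eq:eps} is at most $\eps_0$. Its value there is at least $\eps_0/2$. Since $\DD(n',L)\subset\DD(n,L)$, we get $\Delta_K\geq c_0\eps_0/2$.

\smallskip
(ii) Inequality \eqref{eq:exp0}, with $f_m=1_{\{W_m\in A\}}-\int_A\phi$, gives \eqref{eq:transfer}. We use two known results for fixed sample sizes. First, if $\rho<\infty$, then
\begin{equation}\label{eq:BE}
K(\Phi,W_m)=O(m^{-1/2}).
\end{equation}
For $Z$ this is the Berry--Esseen theorem, and for $T$ it is proved in \cite{BG96}. Second, suppose that $\EE X_1^4<\infty$ and that the law of $X_1$ has a non-zero absolutely continuous part. Then, uniformly in $u$,
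$$\PP[W_m\leq u]=\Phi(u)+m^{-1/2}P(u)\phi(u)+O(m^{-1})$$
for an even polynomial $P$; see \cite[Chapter XVI]{F71} for $Z$ and \cite{H87} for $T$. In particular,
\begin{equation}\label{eq:Edge}
\PP[|W_m|\leq x]=2\Phi(x)-1+O(m^{-1}).
\end{equation}
These statements do not depend on whether $s_m^2$ has the divisor $m$ or $m-1$. Nor do they depend on the definition of $T_m$ on $\{s_m=0\}$, an event of exponentially small probability.

Let $\rho<\infty$ and consider \eqref{eq:f1}. By \eqref{eq:BE}, $\Delta_K=O(\eps+n^{-1/2})$, and $e_0=O(n^{-1/2})$ uniformly in $u$. The pair $(Z_m,W_m)$ converges weakly to $(\xi,\xi)$, and $\EE Z_m^2=1$. Hence, if $m\to\infty$ and $u_m\to u\in[-\infty,\infty]$ along any subsequence, then $\EE[Z_m1_{\{W_m\leq u_m\}}]\to-\phi(u)$, where $\phi(\pm\infty)=0$. By compactness, $e_1\to0$ uniformly in $u$. If $\eps\to0$ and $\sqrt n\,\eps\to\infty$, then \eqref{eq:exp1} gives
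\begin{equation}\label{eq:cdfgeneral}
\sup_{\DD(n,L)}\ \sup_u\big|\Phi(u)-\PP[W_N\leq u]-\phi(u)\Lambda_1\big|=o(\eps),
\end{equation}
and \eqref{eq:sharpK} follows from Lemma~\ref{lem:design}.

Now assume the conditions of \eqref{eq:Edge} and consider \eqref{eq:f2}. Then $e_0=O(n^{-1})$. The function $u\mapsto u1_{\{|u|\leq x\}}$ is odd and has total variation $4x$. Also, $|Z_m-W_m|\leq x|s_m^2/\sigma^2-1|$ on $\{|W_m|\leq x\}$. Hence
$$\big|\EE[Z_m1_{\{|W_m|\leq x\}}]\big|\leq4xK(\Phi,W_m)+x\,\EE|s_m^2/\sigma^2-1|=O(m^{-1/2}),$$
that is, $e_1=O(n^{-1/2})$. So \eqref{eq:exp1} bounds the coverage error by $O(n^{-1}+\eps n^{-1/2}+\eps^2)$, which proves \eqref{eq:covO}. Finally, the $Z_m^2$ are uniformly integrable and $s_m^2\to\sigma^2$ in $L^1$, so $e_2\to0$. If $\eps\to0$ and $\sqrt n\,\eps\to\infty$, then \eqref{eq:exp2} gives, uniformly on $\DD(n,L)$,
$$2\Phi(x)-1-\PP[|W_N|\leq x]=x\phi(x)\Lambda_2+o(\eps^2).$$
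Lemma~\ref{lem:design} yields \eqref{eq:sharpU}.

\smallskip
(iii) We use blocks of consecutive analyses to imitate a repeated significance test, which is known to sample to a foregone conclusion \cite{A54}.

Replacing $n$ by $\max\{n,\lceil\beta^2\sigma^2\rceil\}$ only shrinks the set of designs. If this changes $n$, then the new value satisfies $\beta^2\sigma^2/n\geq1/2$. Since also $\beta\sigma\geq\eps\to\infty$, we may assume that
$$n\to\infty,\qquad\theta:=\beta\sigma/\sqrt n\leq1,\qquad\theta\sqrt{\log n}\to\infty.$$
Fix an integer $q\geq1$ and put $v=x+1$. Choose $\alpha$ such that $a=\sqrt{\log n}$, and for $1\leq i\leq q$ let
$$a_i=a-\frac{\theta v}{\sqrt i},\qquad k_i=\Big\lceil\frac1{1-\Phi(a_i)}\Big\rceil,\qquad I_i=\{in,\ldots,in+k_i-1\}.$$
As $a_i=\sqrt{\log n}+O(1)$, we have $k_i=n^{1/2+o(1)}$, so the blocks $I_i$ are disjoint for large $n$. Take the design with interim analyses at all points of $I_1\cup\cdots\cup I_q$ and maximal size $(q+1)n$.

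Let $\eta_1,\eta_2,\ldots$ be independent standard normal variables, independent of the outcomes. Rule \eqref{eq:prob} is realized by stopping at the first interim analysis $m$ at which
$$Y_m:=\eta_m+\theta\sqrt{n/m}\,Z_m-a>0.$$
For each $t\in\RR$, we have $k_i(1-\Phi(a_i+t/a_i))\to e^{-t}$. Therefore
$$\max_{m\in I_i}\eta_m=a_i+O_{\PP}(1/a_i)=a_i+o_{\PP}(\theta).$$
Kolmogorov's maximal inequality and $k_i=o(n)$ give $\max_{m\in I_i}|Z_m-Z_{in}|=o_{\PP}(1)$. Since $s_m\to\sigma$ almost surely, also $\max_{m\in I_i}|W_m-Z_{in}|=o_{\PP}(1)$. It follows that
$$\max_{m\in I_i}Y_m=\frac\theta{\sqrt i}\big(Z_{in}-v+o_{\PP}(1)\big).$$
The vector $(Z_{in})_{i\leq q}$ converges weakly to $(B_i/\sqrt i)_{i\leq q}$, where $B$ is a Brownian motion, and this limit has a density. Hence the following holds outside an event of vanishing probability: if $Z_{in}>v$ for some $i\leq q$, then the study stops in the first such block, and $W_N>x$. Thus
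$$\limsup\ \inf_{\DD(n,\infty)}\PP[W_N\leq x]\leq\PP\big[B_i\leq v\sqrt i\text{ for all }i\leq q\big].$$
By the law of the iterated logarithm, the right-hand side tends to $0$ as $q\to\infty$. So the smallest coverage tends to $0$, and $\liminf\Delta_K\geq\Phi(x)$. As $x$ is arbitrary, $\Delta_K\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
We again write $\zeta_k=Z_{m_k}$. If $\mu>0$, then $Z_N=\zeta_1$ outside the event $\{K_{m_1}\leq0\}$, which has probability $\Phi(-\sqrt{m_1}\mu/\sigma)$. If $\mu<0$, then $Z_N=\zeta_{J+1}$ unless $\hm_m-\mu>|\mu|$ for some $m\geq m_1$. Comparing covariances shows that $((\hm_m-\mu)/\sigma)_m$ has the law of $(B_{1/m})_m$ for a Brownian motion $B$. By the reflection principle, the exceptional event has probability at most $2\Phi(-\sqrt{m_1}|\mu|/\sigma)$. This proves \eqref{eq:detTV}.

Let $\mu=0$. For a Borel set $A\subset(0,\infty)$ we have $\{\zeta_1\in A\}\subset\{Z_N\in A\}$, and for $A\subset(-\infty,0]$ we have $\{Z_N\in A\}\subset\{\zeta_{J+1}\in A\}$. So the law of $Z_N$ dominates the normal law on $(0,\infty)$ and is dominated by it on $(-\infty,0]$. Both distances therefore equal $\frac12-\PP[Z_N\leq0]$, which is \eqref{eq:detK}. For equal groups, we use the theorem of Sparre Andersen \cite[Chapter XII]{F71}: a random walk with symmetric, continuously distributed steps stays non-positive during its first $k$ steps with probability $\binom{2k}{k}4^{-k}$.

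It remains to prove \eqref{eq:detcov}. The vector $(\hm_{m_j}-\hm_{m_k})_{j<k}$ is independent of $\zeta_k$, so $G_k(u)=1_{\{u\leq0\}}g_k(|u|)$, where
$$g_k(v)=\PP\big[\hm_{m_j}-\hm_{m_k}\leq\sigma v/\sqrt{m_k}\text{ for all }j<k\big].$$
Here $g_1=1$. For $k\geq2$, the vector is a non-degenerate Gaussian vector, so $g_k$ is strictly increasing. Put $\chi_k=1_{\{|\zeta_{k+1}|\leq x\}}-1_{\{|\zeta_k|\leq x\}}$. Then $\EE\chi_k=0$, and $(\zeta_k,\zeta_{k+1})$ has the same law as $(-\zeta_k,-\zeta_{k+1})$. Thus \eqref{eq:tele}, with $f=1_{[-x,x]}$, becomes
$$\PP[|Z_N|\leq x]-(2\Phi(x)-1)=\frac12\sum_{k=1}^J\EE\big[\big(g_k(|\zeta_k|)-g_k(x)\big)\chi_k\big].$$
Both factors under the expectation are non-negative if $|\zeta_k|>x$, and both are non-positive otherwise. The term $k=1$ vanishes. Each term with $k\geq2$ is strictly positive, because $\PP[|\zeta_{k+1}|\leq x<|\zeta_k|]>0$.
\end{proof}

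\end{document}
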